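# Sharp bounds for the Polak–Ribière–Polyak directions in Case i of the YWL line search

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Li, Yang and Wang (J. Inequal. Appl. 2019:195) for the Polak–Ribière–Polyak (PRP) algorithm concerns runs in which the minimum in the YWL curvature test is always attained by its quadratic term (Case i). We determine how long the directions of such a run can be. Assume a bounded level set and an $L$-Lipschitz gradient, and put $K=\max\{1,L\delta_1/\delta\}$, where $\delta,\delta_1$ are line search parameters. If $f\in C^2$, then eventually $\|d_k\|=O(K)\|g_k\|$, and this order is sharp. Consequently the gradients are square summable, and the iterates converge if $f$ is analytic. For convex $f\in C^2$, the best cosine among any $m\ge2$ consecutive directions is eventually at least of order $K^{-1/2-1/(2m)}$, which is sharp for every $m$. Without second derivatives, the directions can tend to infinity. For $n\ge2$, the condition $g_{k+1}^Td_k\le-\sigma_1g_k^Td_k$, which that paper removed, then guarantees square summability if and only if $\sigma_1\le1$.

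**MSC:** 90C26; 65K05

**Keywords:** PRP method; YWL line search; Angle condition; Nonconvex functions; Worst-case analysis

## 1 Introduction

Consider the problem
$$\min\{f(x)\mid x\in\Re^n\}.\tag{1.1}$$
Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The PRP method [10, 11] starts with $d_1=-g_1$ and sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.\tag{1.2}$$
The weak Wolfe–Powell (WWP) conditions on $\alpha_k>0$ are
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$
with $0<\delta<1/2$ and $\delta<\sigma<1$. On nonconvex functions the method can fail even with exact searches [13]. Yuan, Wei and Lu [14] proposed the YWL conditions
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k+\alpha_k\min\Big[-\delta_1g_k^Td_k,\ \delta\frac{\alpha_k}2\|d_k\|^2\Big],\tag{1.4}$$
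$$g_{k+1}^Td_k\ge\sigma g_k^Td_k+\min\big[-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\big],\tag{1.5}$$
where $0<\delta_1<\delta$. They proved global convergence in *Case i*, that is, when
$$\delta\alpha_k\|d_k\|^2\le-\delta_1g_k^Td_k\quad\text{for all }k,\tag{1.6}$$
assuming also descent and the overshoot bound
$$g_{k+1}^Td_k\le-\sigma_1g_k^Td_k.\tag{1.7}$$
Li, Yang and Wang [8] obtained $\liminf\|g_k\|=0$ in Case i without these two assumptions. Their main lemma bounds $\|d_k\|$ when $\inf\|g_k\|>0$. Their theorem excludes that situation, so the lemma says nothing about an actual run. We ask how long the directions really are in Case i, and what is lost by removing (1.7).

The closest earlier bounds need other line searches. For exact searches on strongly convex functions with condition number $\kappa$, Polak and Ribière [10] proved $\|d_k\|=O(\kappa)\|g_k\|$. Das Gupta et al. [5, Lemma 2.1] improved this to
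$$\|d_k\|\le\frac{1+\kappa}{2\sqrt\kappa}\,\|g_k\|.\tag{1.8}$$
Grippo and Lucidi [7] control the directions on nonconvex functions by a search that tests the next direction before accepting a step. The analyses of PRP-type methods in [4, 6, 12] argue by contradiction and give a lower limit. The contributions of this paper, all for a bounded level set and a Lipschitz gradient, are as follows.

- For $f\in C^2$ in Case i, we find the sharp order of $\limsup\|d_k\|/\|g_k\|$. For convex $f\in C^2$, we also find the sharp order of the best angle in $m$ consecutive iterations.
- These bounds also cover all WWP runs with descent directions on strongly convex $C^2$ functions. Any fixed positive line search tolerance changes the worst-case order in (1.8) from $\sqrt\kappa$ to $\kappa$. Without second derivatives, no such bound holds.
- In Case i, $\sum\|g_k\|^2<\infty$ if $f\in C^2$ or if (1.7) holds with $\sigma_1\le1$. Without second derivatives, this can fail for every $\sigma_1>1$.

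Section 2 proves the bounds, Section 3 gives the examples, and Section 4 concludes.

## 2 PRP algorithm and bounds on its directions

**Algorithm 1** (PRP with the YWL line search)

Step 1: Choose $x_1,\delta,\delta_1,\sigma$, and put $d_1=-g_1$, $k=1$.

Step 2: Stop if $g_k=0$.

Step 3: Find $\alpha_k>0$ satisfying (1.4) and (1.5).

Step 4: Apply (1.2), increase $k$ by one, and return to Step 2.

Throughout, a *run* is an infinite sequence generated by (1.2) with $g_k\ne0$, $d_k\ne0$ and $\alpha_k>0$.

**Assumption i**

(A) The set $\{x\mid f(x)\le f_1\}$ is bounded.

(B) $f$ is differentiable and $\nabla f$ is $L$-Lipschitz on $\Re^n$.

(C) $f$ is twice continuously differentiable.

We use the line search only through the following conditions, with constants $\delta_0\in(0,1/2)$ and $c>0$:
$$f_{k+1}\le f_k+\delta_0g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad \alpha_k\|d_k\|^2\le-c\,g_k^Td_k.\tag{2.1}$$

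**Remark**

(1) Algorithm 1 in Case i satisfies (2.1) with $\delta_0=\delta-\delta_1$ and $c=\delta_1/\delta$. As in [8, 14], Case i is a hypothesis on the run. We do not claim that it can always be enforced.

(2) If $f$ is $\mu$-strongly convex, then $f_{k+1}\le f_k$ implies $\frac\mu2\|s_k\|^2\le-g_k^Ts_k$. So every WWP run with descent directions satisfies (2.1) with $\delta_0=\delta$ and $c=2/\mu$.

Put $K=\max\{1,Lc\}$, $\rho=\max\{\sigma,1-\delta_0\}$ and $c_0=\delta_0(1-\sigma)/L$. Define
$$u_k=\frac{d_k}{\|d_k\|},\quad p_k=-g_k^Tu_k,\quad t_k=\frac{p_k}{\|g_k\|},\quad r_k=\frac{\|d_k\|}{\|g_k\|},\quad q_k=t_kr_k,\quad \lambda_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$
Thus $t_k\in(0,1]$ is the cosine of the angle between $d_k$ and $-g_k$, and $q_k=-g_k^Td_k/\|g_k\|^2$. Also $\lambda_k\le\sigma$, and (1.7) reads $\lambda_k\ge-\sigma_1$.

**Lemma 2.1** *Let (A), (B) and (2.1) hold. Then*
$$\|s_k\|\le cp_k,\qquad f_k-f_{k+1}\ge c_0p_k^2,\qquad \sum p_k^2<\infty.\tag{2.2}$$
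*With $M=K$, and also with $M=\sqrt{2K}$ if $f$ is convex,*
$$\|y_k\|\le Mp_k,\qquad \frac{\|d_{k+1}+g_{k+1}\|}{\|g_{k+1}\|}\le\frac{\|y_k\|\|d_k\|}{\|g_k\|^2}\le Mq_k.\tag{2.3}$$
*Moreover,*
$$q_{k+1}=1+\lambda_kq_k\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\tag{2.4}$$
$$|\beta_k|\|d_k\|\le\|d_{k+1}\|\quad\text{if }q_{k+1}\ge\tfrac12.\tag{2.5}$$

*Proof* The last condition in (2.1) says $\|s_k\|\le cp_k$. The second gives $(1-\sigma)p_k\le y_k^Tu_k\le L\|s_k\|$, and the first then gives the decrease in (2.2). The series converges because $f$ is bounded below.

Clearly $\|y_k\|\le Lcp_k$. For convex $f$, the standard inequality $\|y_k\|^2\le2L(f_{k+1}-f_k-g_k^Ts_k)$ gives $\|y_k\|^2\le2Lcp_k^2$. The rest of (2.3) follows from (1.2). Multiplying the formula for $d_{k+1}$ by $g_{k+1}^T$ gives (2.4). Finally, $\|\beta_kd_k\|^2=\|d_{k+1}\|^2+(1-2q_{k+1})\|g_{k+1}\|^2$. □

For $f\in C^2$, put $H_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau$ and $\omega_k=\|H_k-H_{k-1}\|$. Then $y_k=H_ks_k$ and $\|H_k\|\le L$.

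**Lemma 2.2** *Let Assumption i and (2.1) hold. Then $\omega_k\to0$. For all large $k$ we have $|\lambda_k|\le\rho$, and*
$$\alpha_k\le\frac1{3L}\quad\Longrightarrow\quad|g_{k+1}^Ty_k|\le\|g_{k+1}\|^2.\tag{2.6}$$

*Proof* The iterates are bounded and $s_k\to0$. Uniform continuity of the Hessian on bounded sets gives $\omega_k\to0$ and
$$f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k+o(\|s_k\|^2)=-\tfrac12\big(1+\lambda_k+o(1)\big)p_k\|s_k\|.$$
Hence $1+\lambda_k\ge2\delta_0-o(1)$, which bounds $|\lambda_k|$ as stated.

The PRP coefficient produces a square in the following identity:
$$g_k^TH_{k-1}d_k=-g_k^TH_{k-1}g_k+\frac{(g_k^Ty_{k-1})^2}{\alpha_{k-1}\|g_{k-1}\|^2}\ge-L\|g_k\|^2.$$
Since $\|s_k\|\le c\|g_k\|$, it follows that
$$g_k^Tg_{k+1}=\|g_k\|^2+\alpha_kg_k^TH_kd_k\ge(1-L\alpha_k-c\omega_k)\|g_k\|^2.$$
If $L\alpha_k\le1/3$ and $c\omega_k\le1/6$, then $g_k^Tg_{k+1}\ge\|g_k\|^2/2$. So $\|g_k\|\le2\|g_{k+1}\|$ and $0<g_k^Tg_{k+1}\le2\|g_{k+1}\|^2$, which gives (2.6). □

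The conclusion of (2.6) says that $|\beta_k|$ is at most the Fletcher–Reeves coefficient. For such steps we can use the recursion of Al-Baali [2], as extended by Gilbert and Nocedal [6]. To absorb the other steps we weight it by $\|H_ku_k\|$.

**Theorem 2.1** *Let Assumption i and (2.1) hold. Then*
$$\limsup_{k\to\infty}\frac{\|d_k+g_k\|}{\|g_k\|}\le\frac{8K}{1-\rho}.$$

*Proof* Set
$$v_k=q_k\|H_ku_k\|=\frac{p_k\|y_k\|}{\alpha_k\|g_k\|^2}.$$
We first show that, for large $k$,
$$q_{k+1}\|H_ku_k\|\le\rho v_k+7L.\tag{2.7}$$

*Case 1: $\alpha_k\le1/(3L)$.* By (2.4) and Lemma 2.2, $q_{k+1}\le1+\rho q_k$. This implies (2.7).

*Case 2: $\alpha_k>1/(3L)$.* By (2.4), $q_{k+1}\le1+\rho q_k+|\lambda_k|q_k\|g_k\|/\|g_{k+1}\|$. Therefore
$$q_{k+1}\|H_ku_k\|\le L+\rho v_k+\frac{|\lambda_k|p_k\|y_k\|}{\alpha_k\|g_k\|\|g_{k+1}\|}.$$
The number $|\lambda_k|p_k=|g_{k+1}^Tu_k|$ is at most the smaller of $\|g_k\|$ and $\|g_{k+1}\|$, while $\|y_k\|$ is at most twice the larger. So the last term is at most $2/\alpha_k<6L$, and (2.7) holds.

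Next,
$$q_{k+1}\|H_ku_{k+1}\|\le L+q_{k+1}\|H_ku_k\|.\tag{2.8}$$
This is clear if $q_{k+1}\le1$. Otherwise (1.2) and (2.5) give $\|H_ku_{k+1}\|\le L/r_{k+1}+\|H_ku_k\|$, and we use $q_{k+1}\le r_{k+1}$.

For every $k$ we have $\|H_ku_k\|\ge u_k^Ty_k/\|s_k\|\ge(1-\sigma)/c$, so $q_k\le cv_k/(1-\sigma)$. Also $v_{k+1}\le q_{k+1}\|H_ku_{k+1}\|+\omega_{k+1}q_{k+1}$. With (2.7) and (2.8), this gives
$$\Big(1-\frac{c\,\omega_{k+1}}{1-\sigma}\Big)v_{k+1}\le\rho v_k+8L.$$
Hence $\limsup v_k\le8L/(1-\rho)$. By (2.2) and (2.3),
$$\|d_{k+1}+g_{k+1}\|/\|g_{k+1}\|\le v_k\|s_k\|/p_k\le cv_k.\qquad\square$$

**Theorem 2.2** *Let Assumption i and (2.1) hold, and put $\gamma=\sqrt{1-\rho}/18$. For all large $k$,*
$$\max\{t_k,t_{k+1}\}\ge\gamma/K.\tag{2.9}$$
*If $f$ is also convex, then for all large $k$ and every $m\ge2$,*
$$\max_{0\le i<m}t_{k+i}\ge\gamma K^{-\frac12-\frac1{2m}}.\tag{2.10}$$

*Proof* Let $R=10K/(1-\rho)$. Take $k$ so large that $r_j\le R$ and $|\lambda_j|\le\rho$ for $j\ge k$. With $M\in[1,R]$ from Lemma 2.1, put $\epsilon=\frac14(M/R)^{1/m}$ and $\tau=\epsilon/M$.

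Suppose that $t_j<\tau$ for $k\le j<k+m$. For these $j$, (2.3) gives $r_{j+1}\le1+\epsilon r_j$ and $\|y_j\|\le\epsilon\|g_j\|\le2\epsilon\|g_{j+1}\|$. For $l=k+m-2$ we thus have $r_l\le2+\epsilon^{m-2}R$. By (2.4),
$$1\le q_{l+1}+2\epsilon q_l\le\tau(1+3\epsilon r_l)\le\tau(1+6\epsilon)+3\epsilon^mR/M\le\tfrac58+\tfrac3{16},$$
a contradiction. So some $t_j$ is at least $\tau$. Taking $M=K$ and $m=2$ gives (2.9), and taking $M=\sqrt{2K}$ gives (2.10). □

**Corollary 2.1** *Let Assumption i and (2.1) hold. For all large $k$,*
$$f_k-f_{k+2}\ge\frac{c_0\gamma^2}{4K^2}\|g_k\|^2.\tag{2.11}$$
*Hence $\sum\|g_k\|^2$ and $\sum\|d_k\|^2$ are finite. If $f$ is strongly convex, then $f_k$ converges to $\min f$ two-step Q-linearly. If $f$ is real analytic, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point.*

*Proof* If $t_k<\gamma/K$, then $\|g_{k+1}\|\ge\|g_k\|/2$ by (2.3). So (2.9) always gives $\max\{p_k,p_{k+1}\}\ge\gamma\|g_k\|/(2K)$, and (2.11) follows from (2.2). Summation and Theorem 2.1 give the two series. For $\mu$-strongly convex $f$, use $\|g_k\|^2\ge2\mu(f_k-\min f)$.

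For analytic $f$ we follow the argument of [1]. The Łojasiewicz inequality [9] states that near each point $\bar x$ we have $|f(x)-f(\bar x)|^\vartheta\le C\|\nabla f(x)\|$ for some $C$ and some $\vartheta\in(0,1)$. Put $\Delta_k=f_k-\lim f_j$. Covering the compact set of cluster points by finitely many such neighborhoods gives $\Delta_k^\vartheta\le C\|g_k\|$ for large $k$, with fixed $C$ and $\vartheta$. By concavity and (2.11),
$$\Delta_k^{1-\vartheta}-\Delta_{k+2}^{1-\vartheta}\ge(1-\vartheta)\Delta_k^{-\vartheta}(f_k-f_{k+2})\ge C'\|g_k\|$$
with $C'>0$. Thus $\sum\|s_k\|\le c\sum\|g_k\|<\infty$. □

We now drop (C) and restore (1.7).

**Theorem 2.3** *Let (A), (B) and (2.1) hold, and let (1.7) hold for all $k$ with $\sigma_1\le1$. Then*
$$\sum_{k\ge1}\|g_k\|^2\le C\,(f_1-\min f)/c_0,$$
*where $C$ depends only on $K$ and $\sigma$.*

*Proof* Below, $C$ denotes varying constants that depend only on $K$ and $\sigma$. By (2.2) it suffices to prove $\sum\|g_k\|^2\le C\sum p_k^2$.

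Completing the square in (1.2) and using (2.3) gives $-\frac14\le\beta_k$ and $|\beta_k|\le K(1+K)t_k$. Choose $A\ge1$ with $K(1+K)\sigma^A\le\frac14$, and then $Q\ge2$ with $(1-1/Q)^{A+1}\ge\frac12$.

*Case 1: $q_k\le Q$.* Then $r_{k+1}\le1+KQ$. If $q_{k+1}\ge1/(2K)$, this gives $\|g_{k+1}\|\le Cp_{k+1}$. Otherwise $\|d_{k+2}+g_{k+2}\|\le\|g_{k+2}\|/2$, so $\|g_{k+2}\|\le3p_{k+2}$. In both situations $\|y_j\|\le Kp_j$ yields
$$\|g_k\|\le C(p_k+p_{k+1}+p_{k+2}).\tag{2.12}$$

*Case 2: $q_k>Q$.* Let $a$ be the least index with $q_a,\dots,q_k>Q$. Since $q_1=1$, we have $a\ge2$ and $r_a\le1+KQ$. Thus $\|d_a\|=p_ar_a^2/q_a\le Cp_a$.

Let $a\le i<k$. From (1.2), (2.5) and the identity $p_{i+1}\|d_{i+1}\|=\|g_{i+1}\|^2+\lambda_i\beta_ip_i\|d_i\|$, we get
$$(1-1/Q)\|d_{i+1}\|\le|\beta_i|\|d_i\|,\qquad(1-1/Q)p_{i+1}\le|\lambda_i|p_i.\tag{2.13}$$
By (2.4), $\lambda_i$ and $\beta_i$ have the same sign. If they are positive, then $\lambda_i\le\sigma$. If they are negative, then $|\lambda_i|\le1$ and $|\beta_i|\le\frac14$. Either way $|\beta_i||\lambda_i|^A\le\frac14$, so $\|d_i\|p_i^A$ is at least halved at each step. Since $p_i\le\|g_i\|\le\|d_i\|$ here,
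$$p_i\le C\theta^{4(i-a)}p_a\quad(a\le i\le k),\qquad\theta=2^{-1/(4A+4)}.$$

Put $N=k-a$. For $a+N/2\le i\le k$, both $p_i$ and $\|g_k-g_i\|$ are at most $C\theta^{2N}p_a$. If one of these indices has $\|g_i\|\le\theta^Np_a$, then
$$\|g_k\|\le C\theta^{k-a}p_a.\tag{2.14}$$
Otherwise all of them have $t_i\le C\theta^N$, and (2.13) gives
$$\|g_k\|\le\|d_k\|\le C^{N+1}\theta^{N\lfloor N/2\rfloor}p_a.$$
This again implies (2.14), with a larger constant.

Square (2.12) and (2.14) and sum over $k$. Each $p_j^2$ receives a bounded total weight, which proves the theorem. □

## 3 Worst-case results

All examples apply to arbitrary admissible $\delta,\delta_1,\sigma$, by the following observation. Suppose a run has descent directions and satisfies
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad\lambda_k\le\sigma-\delta_1,\qquad\|s_k\|\le C_1p_k.\tag{3.1}$$
Multiplying $f$ by a positive constant multiplies $g_k,d_k,p_k$ by that constant. After rescaling $\alpha_k$, it preserves $x_k$, $\beta_k$ and the first two inequalities, which imply (1.4) and (1.5). With the constant $C_1\delta/\delta_1$ we therefore obtain a run of Algorithm 1 in Case i.

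Fix any tolerance $0<\eta\le\min\{1-2\delta,\sigma-\delta_1\}$, and let $e_1,e_2$ be the coordinate vectors of $\Re^2$.

### 3.1 Convex quadratic problems

Let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(1,\kappa)$ and $\kappa>1$. Steps along descent directions with $|\lambda_k|<\eta$ satisfy (3.1) with $C_1=2$. After scaling they are in Case i with $K=2\kappa$.

A *state* is a pair $(g,d)$ with $g^Td<0$, considered up to a common nonzero real factor. The *move* with parameter $\lambda\in(-\eta,\eta)$ is
$$g^+=g-(1-\lambda)\frac{g^Td}{d^THd}Hd,\qquad d^+=-g^++\frac{(g^+)^T(g^+-g)}{\|g\|^2}d.$$
It is allowed if its result is a state. A move is exactly a PRP step with $\lambda_k=\lambda$. Call a state *regular* if $q:=-g^Td/\|g\|^2=1$, neither $g$ nor $d$ is an eigenvector of $H$, and $Hd$ is not parallel to $g$.

For a unit vector $u$ that is not an eigenvector, choose the unit normal $w$ with $\chi:=w^THu/u^THu>0$. Define
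$$S(u,b)=(w,\,-w+b\chi u),\qquad J(u,\phi)=\big(-u\cos\phi-w\sin\phi,\ (\cos\phi+\chi\sin\phi)u\big),$$
where $\cos\phi>0$ and $\cos\phi+\chi\sin\phi>0$. If $d=\|d\|u$ and $Hd$ is not parallel to $g$, the move with $\lambda=0$ gives $g^+=\zeta w$ with $\zeta\neq0$, and $d^+=\zeta(-w+q\chi u)$. That is,
$$(g,d)\longmapsto S(u,q).\tag{3.2}$$

**Lemma 3.1** *From any regular state, every neighborhood of every $J(u,\phi)$ can be reached in finitely many moves.*

*Proof* Let $\mathcal C$ be the closure of the set of reachable states. Each move is continuous on an open domain, so $\mathcal C$ is invariant under moves. Call $u$ *available* if $J(u,\phi)\in\mathcal C$ for all admissible $\phi$.

We first show that the direction $u$ of any regular state $(g,d)\in\mathcal C$ is available. The polynomial $\lambda\mapsto\det(g^+,Hd^+)$ equals $-\det(g,Hg)\ne0$ at $\lambda=1$. So it is nonzero for small $\lambda\ne0$. By (3.2), $\mathcal C$ contains states $(\hat g,\hat d)\to S(u,1)$ with $\hat g$ and $H\hat d$ linearly independent.

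The vector $H(-w+\chi u)$ is a nonzero multiple of $w$. Hence the lines $\hat g+\Re H\hat d$ miss the origin and tend to $\Re w$. They meet the line spanned by $g'=-u\cos\phi-w\sin\phi$ at points $\zeta g'$ with $0\ne\zeta\to0$. The move to $\zeta g'$ has parameter $\zeta g'^T\hat d/\hat g^T\hat d\to0$. Its result, divided by $\zeta$, is
$$\Big(g',\ -g'+\frac{g'^T(\zeta g'-\hat g)}{\|\hat g\|^2}\hat d\Big)\longrightarrow J(u,\phi).$$
The move is therefore eventually allowed, and $u$ is available.

Up to sign, the unit vectors that are not eigenvectors form two open arcs. The map $u\mapsto u^*$ to the $H$-conjugate direction is an involution that exchanges these arcs. The available set is nonempty and relatively closed.

Let $u$ be available. Applying (3.2) to $J(u,\phi)$ for small $\phi$ shows that $\mathcal C$ contains $S(u,b)$ with $b=\cos\phi(\cos\phi+\chi\sin\phi)$. These values cover a neighborhood of $1$. For $b\ne1$ near $1$ the states $S(u,b)$ are regular, and their directions fill a punctured neighborhood of $u^*$. By closedness, a full neighborhood of $u^*$ is available. Repeating this from $u^*$ shows that a neighborhood of $u$ is available. The available set is thus open and closed and meets both arcs, so it contains both. □

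**Theorem 3.1** *Fix $m\ge2$. There is $C=C(m,\eta)$ such that, for all sufficiently large $\kappa$, the above quadratic has a PRP run with descent directions and $|\lambda_k|<\eta$ in which, for infinitely many $k$,*
$$\|d_k\|\ge\frac\kappa9\|g_k\|\qquad\text{and}\qquad\max_{0\le i<m}t_{k+i}\le C\kappa^{-\frac12-\frac1{2m}}.$$
*Hence the powers of $K$ in Theorem 2.1 and in (2.10) are optimal.*

*Proof* Asymptotic notation refers to $\kappa\to\infty$ with $m$ and $\eta$ fixed. Take $u=(\sqrt\kappa,1)/\sqrt{1+\kappa}$, for which $\chi=(\kappa-1)/(2\sqrt\kappa)$, and put $\epsilon=\kappa^{-1/(2m)}$. From $(g_0,d_0)=J(u,\pi/4)$ make $m$ moves, with
$$\lambda_0=\epsilon,\qquad\lambda_i=\eta/2\quad(1\le i\le m-2),\qquad\lambda_{m-1}=0.$$
Whenever $u_i=u+o(\kappa^{-1/2})$, we have $u_i^THu_i\to2$ and
$$y_i=\tfrac12(1-\lambda_i)p_i\sqrt\kappa\,(e_2+o(1)).\tag{3.3}$$
We claim that, for $1\le i\le m$,
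$$u_i=u+o(\kappa^{-1/2}),\qquad\frac{g_i}{\|g_i\|}\to e_2,\qquad r_i\asymp\kappa\epsilon^{i-1},\qquad q_i\asymp\sqrt\kappa\,\epsilon^i.\tag{3.4}$$

We have $\|g_0\|=1$, $p_0=2^{-1/2}$ and $\|d_0\|\sim\sqrt{\kappa/8}$. So (3.3) gives $g_1=\sqrt{\kappa/8}\,(e_2+o(1))$, $\beta_0\sim\kappa/8$, $r_1\sim\kappa/8$ and $u_1=u+O(1/\kappa)$. With (2.4), this proves (3.4) for $i=1$.

Suppose (3.4) holds for some $i<m$. Then $t_i\asymp\epsilon/\sqrt\kappa$, so $\|y_i\|\asymp\epsilon\|g_i\|$. The directions of $y_i$ and $g_i$ both tend to $e_2$. Hence so does that of $g_{i+1}$, and $\beta_i$ is positive and of order $\epsilon$. It follows that
$$r_{i+1}\asymp\kappa\epsilon^i\ge\sqrt\kappa/\epsilon,\qquad u_{i+1}-u_i=O(1/r_{i+1})=o(\kappa^{-1/2}).$$
Formula (2.4) gives the stated order of $q_{i+1}$, including $q_m=1=\sqrt\kappa\,\epsilon^m$. This proves (3.4). In particular all moves are allowed, and $t_1,\dots,t_m\asymp\epsilon/\sqrt\kappa$.

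The last state is regular. Indeed, $q_m=1$, and $u_{m-1},u_m$ are not eigenvectors. Neither is $g_m$, which is orthogonal to $u_{m-1}$. An exact step would change $g_m$ by only $O(\epsilon)\|g_m\|$, so $Hd_m$ is not parallel to $g_m$.

Now fix a large $\kappa$. From every state in a small neighborhood $U$ of $J(u,\pi/4)$, the same $m$ moves give the two required inequalities, by continuity. They also end in a regular state, because the last move forces $q=1$ and the other requirements are open. Start from the regular state $(-u,u)$. Then alternate forever between entering $U$, by Lemma 3.1, and making these $m$ moves. □

### 3.2 Problems with only a Lipschitz gradient

We use two extension theorems, valid for arbitrary families $(x_i,f_i,g_i)$; see [3] for both. Put $E_{ij}=f_i-f_j-g_j^T(x_i-x_j)$.

(E1) (Whitney–Glaeser) If $\|g_i-g_j\|\le C\|x_i-x_j\|$ and $|E_{ij}|\le C\|x_i-x_j\|^2$ for all $i,j$, then some function with Lipschitz gradient has these values and gradients.

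(E2) If $\|g_i-g_j\|^2\le CE_{ij}$ for all $i,j$, with $C>0$, then some convex function with Lipschitz gradient has these values and gradients.

By subtracting $\frac\mu2\|x\|^2$ and applying (E2), we obtain a strongly convex interpolant with Lipschitz gradient whenever, for some $\mu>0$,
$$\|g_i-g_j\|\le C\|x_i-x_j\|,\qquad E_{ij}\ge\mu\|x_i-x_j\|^2.\tag{3.5}$$

**Theorem 3.2** *There are a strongly convex $f:\Re^2\to\Re$ with Lipschitz gradient and a run of Algorithm 1 in Case i such that $0\le\lambda_k<\eta$ for all $k$ and $\|d_k\|\to\infty$.*

*Proof* Let $\lambda=\eta/2$, $B=1+4\lambda^{-3}$ and $a_k=\lambda^{k-2}$. For a large $T$, prescribe
$$g_1=(-1,1/T),\qquad g_2=(-1,-T),\qquad g_k=\begin{cases}a_k(-1,1),&k\ge3\text{ odd},\\ a_k(-1,-B),&k\ge4\text{ even}.\end{cases}$$
Then (1.2) gives $d_2=(1+T^2)e_1$ and $d_3=-g_3+\lambda(T+2\lambda-1)e_1$. For $k\ge3$, $\beta_k$ alternates between the positive numbers
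$$\frac{\lambda^2(1+B^2)+\lambda(B-1)}2\qquad\text{and}\qquad\frac{2\lambda^2+\lambda(B-1)}{1+B^2},$$
whose product exceeds $\lambda^3(B-1)/2=2$. With $\Pi_k=\beta_3\cdots\beta_{k-1}$, we get, uniformly in $k\ge3$ as $T\to\infty$,
$$d_k=\Pi_k\Big(d_3-\sum_{l=4}^k\frac{g_l}{\Pi_l}\Big)=\Pi_k\big(\lambda Te_1+O(1)\big).$$
So for large $T$ we have $\|d_k\|\to\infty$ and $u_k=e_1+O(1/T)$. All directions are descent directions, $\lambda_1=0$, $\lambda_2=\lambda$, and $\lambda_k=\lambda+O(1/T)$ for $k\ge3$.

For $k\ge3$ put
$$x_k=-\sum_{l\ge k}(a_l-a_{l+1})u_l=-a_k\big(e_1+O(1/T)\big),\qquad f_k=a_k^2/2.$$
For distinct $i,j\ge3$ we have $|a_i-a_j|\ge\frac12\max\{a_i,a_j\}$. Hence $E_{ij}$ and $\frac12\|x_i-x_j\|^2$ both equal $\frac12(a_i-a_j)^2(1+O(1/T))$, and (3.5) holds for these indices. Also $f_{k+1}-f_k=(\frac{1+\lambda}2+O(1/T))\,g_k^Ts_k\le\delta g_k^Ts_k$.

Fix $T$ so large that, in addition, $-g_j^Tu_k\le\frac23p_k$ for $k\in\{1,2\}$ and all $j>k$. This is possible because $p_1,p_2\ge1$, $g_2^Tu_1=0$ and $\lambda<\frac12$. For $k=2$ and then $k=1$, put $x_k=x_{k+1}-\ell u_k$ and $f_k=\frac34\ell p_k$. As $\ell\to\infty$, uniformly in $j>k$,
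$$E_{kj}\ge\tfrac1{12}\ell p_k-O(1),\qquad E_{jk}=\tfrac14\ell p_k+O(1).$$
A large $\ell$, chosen separately for each of the two points, therefore preserves (3.5) with new constants and gives $f_{k+1}\le f_k+\delta g_k^Ts_k$. The strongly convex interpolant satisfies (3.1), and we scale it. □

**Theorem 3.3** *For every $\sigma_1>1$ and $n\ge2$, there are a function satisfying (A) and (B) and a run of Algorithm 1 in Case i such that (1.7) holds for all $k$ and $\sum\|g_k\|^2=\infty$.*

*Proof* It suffices to take $n=2$, since squares of further variables can be added.

*Gradients.* Choose $a\in(1,\sigma_1)$ and an even $N\ge2$ with $a^{-N}<\eta$. Let
$$\mathcal T=\bigcup_{l\ge1}[2^l,\,2^l+2^{0.9l}],\qquad\ell_j=j^{-6/5},\qquad h_j=\ell_j\operatorname{dist}(j,\Re\setminus\mathcal T)\qquad(j\ge2).$$
Then $0\le h_j\le1$, $|h_{j+1}-h_j|\le2\ell_j$ and $\ell_{j+1}\ge\ell_j/2$. The $l$th interval contributes an amount of order $2^{2.7l-2.4l}$ to $\sum h_j^2$, so this series diverges.

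Identify the indices $k\ge3$, in order, with the pairs $(j,i)$, where $j\ge2$ numbers a block and $0\le i\le N$. For a large $b$, put
$$g_k=\big(-(-a)^i\ell_j,\ \ b3^{-i}\ell_j+h_j\big).$$
These vectors are bounded and $\sum\|g_k\|^2=\infty$. For large $b$,
$$g_{k+1}^Ty_k\le\big(a^{2i+1}(a+1)-2b^29^{-i-1}\big)\ell_j^2\le-\ell_j^2\qquad(i<N),$$
$$g_{k+1}^Ty_k\ge\big(\tfrac b2(\tfrac b2-\tfrac b9-2)-a^N\big)\ell_j^2\ge\ell_j^2\qquad(i=N).$$
In particular, $|\beta_k|$ is at least a fixed positive multiple of $\ell_j^2$.

Consider the product of the $\beta_k$ over a block with $h_j=h_{j+1}=0$. As $j\to\infty$ and then $b\to\infty$, it tends to $(2/9)^N3^N(3^N-1)\ge32/9$. Fix $b$ so that the product is at least $3$ for all large such $j$. Only $O(j^{0.9})$ of the first $j$ blocks are of another kind, and each has product at least $j^{-C}$. Hence $\Pi_k=\beta_3\cdots\beta_{k-1}$ has sign $(-1)^i$ and $1/|\Pi_k|=O(2^{-j})$.

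*Directions.* For a large $D$, the vectors
$$d_k=\Pi_k\Big(De_1+\sum_{l>k}g_l/\Pi_l\Big)\qquad(k\ge3)$$
satisfy the recursion in (1.2), and $u_k=(-1)^ie_1+O(2^{-j}/D)$. Uniformly in $k$, we get $p_k=a^i\ell_j(1+O(1/D))$ and
$$\lambda_k=-a+O(1/D)\quad(i<N),\qquad\lambda_k=a^{-N}\ell_{j+1}/\ell_j+O(1/D)\quad(i=N).$$
Fix $D$ so large that $p_k\asymp\ell_j$ and $-\sigma_1<\lambda_k<\eta$. We may also assume that $w=d_3+g_3$ is not parallel to $g_3$ and that $g_3^Tw<0$.

*Start of the run.* Define $g_2$ by the two linear equations
$$g_2^Tw=g_3^Tw/\eta,\qquad g_2^Tg_3=\|g_3\|^2+g_3^Tw/\eta.$$
Then $\beta_2=-g_2^Tw/\|g_2\|^2>0$. The direction $d_2=w/\beta_2$ generates $d_3$, with $q_2=1$ and $\lambda_2=\eta$. If $w'=d_2+g_2$ is zero, start the run at index $2$. Otherwise put $d_1=-g_1=\|g_2\|^2w'/\|w'\|^2$. Since $g_2^Tw'=0$, we have $\lambda_1=0$ and $\beta_1d_1=w'$, so $d_1$ generates $d_2$.

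*Points and values.* Put $n_i=i$ for even $i$ and $n_i=i+2$ for odd $i$. For $k\ge3$, give $x_k$ the first coordinate
$$\xi_k=n_i\ell_j-(N+2)\sum_{l\ge j}\ell_l.$$
The increments in block $j$ are $\ell_j$ times $3,-1,\dots,3,-1,2$, so they have sign $(-1)^i$. Let $s_k$ be the positive multiple of $d_k$ with first coordinate $\xi_{k+1}-\xi_k$. Its second coordinate is $O(2^{-j})$. Put
$$x_k=-\sum_{l\ge k}s_l,\qquad f_k=-\sum_{l\ge k}g_l^Ts_l.$$
Then $x_k=(\xi_k,O(2^{-j}))$, $\|s_k\|\asymp\ell_j$ and $f_{k+1}=f_k+g_k^Ts_k$.

Let $3\le k<k'$ lie in blocks $j\le j'$, and put $\Delta=\|x_k-x_{k'}\|$. The $n_i$ are distinct integers in $[0,N+1]$, so $\Delta\ge\ell_j$ and $\sum_{l=j}^{j'}\ell_l\le C\Delta$. Consequently $\|g_k-g_{k'}\|\le C\Delta$ and $|f_k-f_{k'}|\le C\ell_j\Delta\le C\Delta^2$. For $g\in\{g_k,g_{k'}\}$ we also have
$$|g^T(x_k-x_{k'})|\le C\ell_j\Delta+C2^{-j}\le C'\Delta^2.$$
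So the hypotheses of (E1) hold.

Add the initial points backwards by $x_k=x_{k+1}-\alpha_kd_k$ and $f_k=f_{k+1}-g_k^Ts_k$. Take each $\alpha_k$ so large that $x_k$ has positive distance from all later points. The hypotheses of (E1) persist. Using a smooth cutoff, change the interpolant to $\|x\|^2$ far outside a ball containing the iterates. Then (A), (B) and (3.1) hold, and scaling completes the proof. □

## 4 Conclusion

For a bounded level set and a Lipschitz gradient, we have shown the following.

(1) In Case i with $f\in C^2$, the PRP directions eventually satisfy $\|d_k\|=O(K)\|g_k\|$, and this order is sharp. Every two steps then decrease $f$ by a fixed multiple of $\|g_k\|^2$.

(2) Condition (1.7) is not needed for $\sum\|g_k\|^2<\infty$ in Case i when $f\in C^2$. Without second derivatives and for $n\ge2$, it guarantees this conclusion exactly when $\sigma_1\le1$.

(3) The convex angle bound (2.10) has the optimal order for every $m\ge2$. We have not shown that the nonconvex bound (2.9) or the coefficient in (2.11) has the optimal order.
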